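# A Line Search Algorithm for Complementarity Problems: Quadratic Convergence under Growth Conditions of Any Order, with a Sharp Smoothness Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line search scheme of De Luca, Facchinei and Kanzow for the nonlinear complementarity problem converges quadratically at b-regular solutions. We modify it so that this rate persists at singular, degenerate and nonisolated solutions. Suppose that a limit point of the iterates is a solution at which a growth condition of order $p$ holds, either a Łojasiewicz gradient inequality or a Hölder error bound at an isolated solution. If $F$ has a locally Lipschitz derivative of order $m>p-1$, the algorithm of order $m$ converges Q-quadratically, and its work per iteration is eventually bounded in terms of $m$ and the dimension. This range is optimal: for $p=m+1$, no deterministic method with a bounded number of evaluations per iteration can guarantee superlinear convergence. A variable-order version needs no knowledge of $p$ if $F$ is infinitely differentiable, and no growth assumption if $F$ is analytic. Only $F$ and $F'$ are evaluated. The results are asymptotic and assume exact arithmetic.

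**Key Words:** Nonlinear complementarity problem, singular solution, Łojasiewicz inequality, deflation, quadratic convergence.

**AMS Subject Classification:** 90C33, 65K05, 65H10.

## 1 Introduction

The purpose of this paper is to determine how singular a solution of the nonlinear complementarity problem

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 \qquad\qquad (\mathrm{NCP}(F))$$

may be if a globally convergent algorithm is still to approach it quadratically. Throughout, $F:\mathbb R^n\to\mathbb R^n$ is at least continuously differentiable.

Let $\varphi_F(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer function [10], and put

$$\Phi_F(x):=\big(\varphi_F(x_i,F_i(x))\big)_{i=1}^n,\qquad r(x):=\|\Phi_F(x)\|,\qquad \Psi_F(x):=\tfrac12 r(x)^2 .$$

The solutions of NCP($F$) are the zeros of $r$. De Luca, Facchinei and Kanzow [5] used $\Psi_F$ to globalize directions that come from other reformulations of the problem. They proved that all limit points are stationary for $\Psi_F$. At a b-regular solution, they obtained superlinear convergence, quadratic convergence if $F'$ is locally Lipschitz, and finite termination if $F$ is affine [5, Theorems 3.1, 3.2, 3.5, 3.6 and 4.4].

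The b-regularity assumption has since been weakened in several ways. The active-set method of Daryina, Izmailov and Solodov [4] needs an error bound and a full column rank condition, and covers all semistable solutions. Nonisolated solutions are treated under Lipschitzian error bounds in [3] for monotone problems, and in [7, 11] for piecewise smooth reformulations. Lee and Wright [16] obtain superlinear convergence when the residual grows like the $p$th power of the distance to the solution set, provided that $p<2$ and that the Jacobian is positive semidefinite in the limit. Their rate is quadratic for $p=1$. At singular solutions satisfying a 2-regularity condition, linear rates are proved in [18, 12].

Higher-order singularities have been studied in two neighbouring fields. Deflation restores quadratic convergence for polynomial and analytic equations, see [15, 17, 13] for isolated zeros and [14] for nonisolated ones. Tensor methods converge superlinearly to degenerate minimizers when the degree of the model is large enough for the growth of the objective [6, 19, 22]. They minimize a polynomial in every iteration, and the guaranteed order of convergence tends to one at the end of the admissible range of growth exponents.

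We measure the singularity of a solution by a growth order $p\ge1$ (Definition 2.1). A b-regular solution has order $1$, and the solution for $F(x)=(x-1)^3$ has order $3$. Our algorithm decreases $\Psi_F$ monotonically and keeps the convergence properties from [5] listed above. In addition, if a limit point $x^*$ is a solution, the following statements hold.

- Suppose that a gradient inequality or an isolated error bound of order $p$ holds at $x^*$. If $F$ has a locally Lipschitz $m$th derivative and $p<m+1$, the algorithm of order $m$ converges Q-quadratically.
- The variable-order algorithm does so for every $p$ if $F$ is $C^\infty$. If $F$ is analytic, it needs no assumption on the solution $x^*$.
- With an optional grid search, which is expensive but is used only finitely often, a Hölder error bound of order $p$ suffices also at nonisolated solutions.

No monotonicity is required, and no polynomial optimization problem is solved. We also show that for $p=m+1$ no deterministic method can guarantee more than a linear rate per evaluation. Thus the attainable rate jumps from quadratic to linear at $p=m+1$. To our knowledge, neither this threshold nor quadratic convergence on the whole range below it has been established before.

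The proof has two ingredients. The first is an elimination procedure for polynomial models. Its basic step, which differentiates an equation of lowest order until it becomes regular and then eliminates a variable, is taken from deflation, in particular from Lecerf [15]. Deflating $F$ itself would consume derivatives at every stage. We show that deflating a truncated model loses no order of accuracy in the residual. The second ingredient is a rule which, after a rejected step, confines all later iterates to a much smaller region. Seen from the limit point, the rejected step then turns out to have been acceptable, so rejections must cease.

Section 2 contains background material and the elimination procedure. In Section 3 we analyze the algorithm under abstract assumptions on its directions. Section 4 constructs such directions and states the main result, Theorem 4.3. The lower bound is proved in Section 5, and Section 6 discusses limitations.

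Regarding notation, norms are Euclidean and $S$ is the solution set of NCP($F$). A map is an $LC^m$-function if it is $m$ times differentiable with a locally Lipschitz $m$th derivative. Multi-indices are denoted by $\mu$ and $\nu$. For a polynomial map $P$, we write $[P]_m$ for the sum of its terms of degree at most $m$. The letters $c$ and $C$ denote positive constants which do not depend on the iteration index and may change from line to line.

## 2 Preliminaries

Subsection 2.1 recalls what we need about the merit function, and Subsection 2.2 introduces the growth conditions. Subsection 2.3 presents the procedure on which our search direction is based.

### 2.1 The Merit Function and the Active System

The following facts are known, see [9, 5] for (a) and (b), and [21, Lemma 3.1] for (c).

**Proposition 2.1**

(a) *$\Psi_F$ is continuously differentiable, and $\nabla\Psi_F(x)=V^T\Phi_F(x)$ for every $V$ in the generalized Jacobian of the locally Lipschitz map $\Phi_F$ at $x$. In particular, $\|\nabla\Psi_F(x)\|\le Cr(x)$ on bounded sets.*

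(b) *If $F$ is a $P_0$-function, all stationary points of $\Psi_F$ belong to $S$.*

(c) *There are $c,C>0$ with $c|\min\{a,b\}|\le|\varphi_F(a,b)|\le C|\min\{a,b\}|$ for all $a,b\in\mathbb R$.*

Given $x^*\in S$, let

$$A:=\{i\mid x_i^*=0\},\qquad B:=\{i\mid F_i(x^*)=0\},\qquad g(x):=\big(x_A,\,F_B(x)\big).$$

We call $g$ the *active system* at $x^*$. It vanishes at $x^*$, and it has more than $n$ components if $x^*$ is degenerate. For $y$ near $x^*$, each number $\min\{y_i,F_i(y)\}$ is a component of $g(y)$. Hence Proposition 2.1 (c) gives

$$r(y)\le C\|g(y)\|\qquad\text{for all $y$ near }x^*. \tag{1}$$

### 2.2 Growth Conditions

**Definition 2.1** *Let $p\ge1$ be real. A solution $x^*$ satisfies $(G_p)$, $(I_p)$ or $(E_p)$ if the corresponding inequality holds for some $c>0$ and all $x$ near $x^*$:*

$$\begin{aligned}
(G_p)\qquad &\|\nabla\Psi_F(x)\|\ge c\,r(x)^{2-1/p},\\
(I_p)\qquad &r(x)\ge c\,\|x-x^*\|^p,\\
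(E_p)\qquad &r(x)\ge c\,\operatorname{dist}(x,S)^p .
\end{aligned}$$

Condition $(G_p)$ is the Łojasiewicz gradient inequality for $\Psi_F$ with exponent $1-1/(2p)$. Conditions $(G_p)$ and $(E_p)$ allow nonisolated solutions. All three conditions become weaker as $p$ grows.

Recall that $x^*$ is *b-regular* if the principal submatrix $F'(x^*)_{JJ}$ is nonsingular whenever $B\setminus A\subseteq J\subseteq B$.

**Proposition 2.2** *Let $x^*\in S$.*

(a) *If $x^*$ is b-regular, then $(I_1)$ holds. If $(I_1)$ holds, then $g'(x^*)$ has rank $n$.*

(b) *If $F$ is real analytic near $x^*$, then $(G_p)$ holds for some $p$.*

**Proof.** (a) For $x$ near $x^*$, the vector $\min\{x,F(x)\}$ equals, up to ordering, one of the vectors $(F_J(x),x_{J^c})$ with $B\setminus A\subseteq J\subseteq B$. These finitely many maps vanish at $x^*$ and have nonsingular Jacobians there. Hence $(I_1)$ follows from Proposition 2.1 (c). In turn, $(I_1)$ and (1) give $\|g(x)\|\ge c\|x-x^*\|$, so $g'(x^*)$ is injective.

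(b) On a small closed ball around $x^*$, the $C^1$-function $\Psi_F$ is subanalytic, being the composition of a continuous semialgebraic function with an analytic map. For a subanalytic $C^1$-function $f$ with a stationary point $x^*$, there is $\theta\in[0,1)$ such that $\|\nabla f(x)\|\ge c|f(x)-f(x^*)|^\theta$ near $x^*$ [2, Theorem 3.1]. We may increase $\theta$ so that $\theta\ge1/2$, and then take $p=1/(2-2\theta)$. $\square$

### 2.3 An Elimination Procedure

Fix an integer $m\ge1$. The following recursive procedure receives a threshold $\tau>0$ and a polynomial map $P$ of degree at most $m$ in $n\ge0$ variables, with any number of components. It returns a vector in $\mathbb R^n$.

**Procedure $\operatorname{Elim}_m(P,\tau)$**

1. Order the coefficients of the nonconstant monomials $u^\mu$ in the components $P_i$ by increasing $|\mu|$, and then lexicographically in $(\mu,i)$. Select the first one whose modulus exceeds $\tau$. If there is none, return $0$.
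2. For the selected pair $(\mu,i)$, let $j$ be the first index with $\mu_j>0$, and obtain $\nu$ from $\mu$ by lowering $\mu_j$ by one. Write $u=(s,w)$, where $s=u_j$ and $w$ collects the other variables. Set $h:=\partial^\nu P_i$ and $a:=\partial_sh(0)\ne0$.
3. Starting from $\chi_0:=0$, compute the polynomials
$$\chi_{l+1}(w):=\big[\chi_l(w)-h(\chi_l(w),w)/a\big]_m,\qquad l=0,\dots,m-1,$$
and set $\chi:=\chi_m$.
4. Set $\tilde P(w):=[P(\chi(w),w)]_m$ and $\bar w:=\operatorname{Elim}_m(\tilde P,\tau)$. Return $(\chi(\bar w),\bar w)$.

The procedure performs at most $n(m+1)$ truncated substitutions. For fixed $m$, its number of arithmetic operations is polynomial in $n$ and in the number of components.

Let $\{e_k\}$ be a sequence of positive numbers tending to zero. An estimate $O(e_k^b)$ for functions of a variable $u$ or $w$ will mean that, for each fixed $C$, it holds uniformly on the ball of radius $Ce_k$ around the origin. We use two facts about polynomials $E_k$ of bounded degree.

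(P1) If $E_k(u)=O(e_k^b)$, then $\partial^\nu E_k(u)=O(e_k^{b-|\nu|})$. This follows by applying the equivalence of norms to the polynomials $v\mapsto E_k(e_kv)$.

(P2) If the coefficients of $E_k$ are bounded, then $E_k(u)-[E_k]_m(u)=O(e_k^{m+1})$.

**Theorem 2.3** *For every polynomial map $Q$ of degree at most $m$ with $Q(0)=0$, there is a matrix $T$ with $T^2=T$ which has the following property. Let $\tau_k\to0$, $0<e_k=o(\tau_k)$ and $z^k=O(e_k)$, and let $P_k$ be polynomial maps of degree at most $m$ with*

$$P_k(u)=Q(z^k+u)+O(e_k^{m+1}). \tag{2}$$

*Then $d^k:=\operatorname{Elim}_m(P_k,\tau_k)$ satisfies*

$$z^k+d^k=Tz^k+O(e_k^2),\qquad P_k(d^k)=O(e_k^{m+1}). \tag{3}$$

*If $Q$ is linear and $P_k(u)=Q(z^k+u)$ exactly, then $P_k(d^k)=0$ for all large $k$.*

**Proof.** We use induction on the number of variables and suppress the index $k$. By (2) and (P1), the coefficients of $P$ differ from those of $Q$ by $O(e)$. Hence, for large $k$, a coefficient of $P$ exceeds $\tau$ in modulus if and only if the corresponding coefficient of $Q$ is nonzero.

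If $Q=0$, then $d=0$, and (3) holds with $T=I$. This includes the case $n=0$.

Now let $Q\neq0$, and let $q\in\{1,\dots,m\}$ be the lowest degree of a term of $Q$. For large $k$, Step 1 selects the first nonzero coefficient of $Q$. Thus $\mu$, $i$, $j$ and $\nu$ do not depend on $k$, and $|\nu|=q-1$. The polynomial $H:=\partial^\nu Q_i$ satisfies $H(0)=0$ and $\partial_sH(0)\ne0$. By (2) and (P1),

$$h(u)=H(z+u)+O(e^{m+2-q}). \tag{4}$$

Moreover, $a\to\partial_sH(0)$ and $\partial_sh(u)=a+O(e)$. All polynomials formed in Steps 3 and 4, before or after truncation, have bounded degrees and bounded coefficients.

We claim that

$$\chi_l(w)=O(e),\qquad \eta_l(w):=h(\chi_l(w),w)=O(e^{l+1}),\qquad l=0,\dots,m. \tag{5}$$

For $l=0$ this follows from (4) and $H(0)=0$. If it holds for some $l<m$, then (P2) gives $\chi_{l+1}-\chi_l=-\eta_l/a+O(e^{m+1})$. Hence $\chi_{l+1}=O(e)$, and the mean value theorem yields

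$$\eta_{l+1}=\eta_l+(a+O(e))(\chi_{l+1}-\chi_l)=O(e^{l+2}).$$

This proves (5).

Near the origin, the equation $H(s,v)=0$ defines $s$ as a smooth function of $v$. Let $X$ be the Taylor polynomial of degree $m$ of this function at $0$. Then $X(0)=0$ and $H(X(v),v)=O(\|v\|^{m+1})$. Write $z=(z_s,z_w)$. By (4) and (5),

$$H(z_s+\chi(w),\,z_w+w)=O(e^{m+2-q}).$$

Since $\partial_sH$ is bounded away from zero near the origin, it follows that

$$z_s+\chi(w)=X(z_w+w)+O(e^{m+2-q}). \tag{6}$$

In (6) we have lost $q-1$ orders of accuracy. However, no component of $Q$ has a term of degree below $q$, so $Q'(u)=O(e^{q-1})$. The lost orders are therefore recovered on substitution into (2):

$$P(\chi(w),w)=Q\big(X(z_w+w),\,z_w+w\big)+O(e^{m+1}).$$

Put $\tilde Q(v):=[Q(X(v),v)]_m$. This map does not depend on $k$ and vanishes at $0$. By (P2),

$$\tilde P(w)=\tilde Q(z_w+w)+O(e^{m+1}).$$

The induction hypothesis provides an idempotent matrix $\tilde T$ with

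$$z_w+\bar w=\tilde Tz_w+O(e^2),\qquad \tilde P(\bar w)=O(e^{m+1}).$$

In particular $\bar w=O(e)$, so $P(d)=\tilde P(\bar w)+O(e^{m+1})=O(e^{m+1})$. Since $m+2-q\ge2$, (6) shows that $z+d=Tz+O(e^2)$, where

$$T(z_s,z_w):=\big(X'(0)\tilde Tz_w,\ \tilde Tz_w\big).$$

Clearly $T^2=T$. This proves (3).

Finally, let $Q$ be linear and $P(u)=Q(z+u)$. If $Q=0$, then $P=0$. Otherwise $h(u)=H(z+u)$ is affine, and $\chi_1=\dots=\chi_m$ solves $h(\chi(w),w)=0$ exactly. Hence $\tilde Q$ is linear and $P(\chi(w),w)=\tilde P(w)=\tilde Q(z_w+w)$. The last assertion follows by the same induction. $\square$

## 3 Algorithm and Convergence

In this section the trial directions $d^k$ are left unspecified. The algorithm proceeds in *phases* $\ell=1,2,\dots$, and phase $\ell$ has a prescribed integer *order* $m_\ell\ge1$. Two choices are of interest:

- the *constant order* $m_\ell\equiv m$;
- the *variable order* $1,\ 1,2,\ 1,2,3,\ \dots$, in which every positive integer occurs infinitely often.

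We write $r_k:=r(x^k)$.

**Phased Line Search Algorithm**

0. Choose $x^0\in\mathbb R^n$, $\sigma\in(0,1)$, $\beta\in(0,1/2)$, $\rho\in(0,1]$ and $R_1>0$. Set $k:=0$ and $\ell:=1$.

1. If $\nabla\Psi_F(x^k)=0$, stop. Otherwise set $m:=m_\ell$ and $\Delta_k:=r_k^{1/(m+1)}$.

2. If $(m+1)\Delta_k>R_\ell$, go to Step 4. Otherwise compute a trial direction $d^k$.

3. If
$$\Psi_F(x^k+d^k)\le\sigma\Psi_F(x^k) \tag{7}$$
and
$$\|d^k\|\le\Delta_k, \tag{8}$$
set $x^{k+1}:=x^k+d^k$, increase $k$ by one and go to Step 1. Otherwise set $R_{\ell+1}:=\Delta_k/(\ell+1)$ and increase $\ell$ by one.

4. Choose $v^k$, for instance $v^k=-\nabla\Psi_F(x^k)$, such that
$$\nabla\Psi_F(x^k)^Tv^k\le-\rho\max\{\|\nabla\Psi_F(x^k)\|^2,\|v^k\|^2\}. \tag{9}$$
Let $t_k$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with
$$\Psi_F(x^k+t_kv^k)\le\Psi_F(x^k)+\beta t_k\nabla\Psi_F(x^k)^Tv^k. \tag{10}$$
Set $x^{k+1}:=x^k+t_kv^k$, increase $k$ by one and go to Step 1.

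The tests (7) and (10) are those of [5]. Any direction from that paper may serve as $v^k$ when it satisfies (9). We call the above the *basic version*. To treat $(E_p)$, we also consider the following variant.

**Grid option.** At the start of Step 4, examine the finite set of all $w\in r_k^2\mathbb Z^n$ with $\|w\|\le1$ and $\Psi_F(x^k+w)\le\sigma\Psi_F(x^k)$. If it is nonempty, skip the line search and set $x^{k+1}:=x^k+w$ with a shortest such $w$.

An iteration belongs to the phase in force at its Step 1. It is a *trial* if $d^k$ is computed, and a trial is either *accepted* or *rejected* in Step 3. A phase ends exactly when a trial is rejected. Steps taken in Step 4 are called *safeguard steps*. The sequence $\{r_k\}$ is decreasing. Unless termination is mentioned, we consider runs that generate infinitely many iterates.

**Theorem 3.1** *For any choice of the trial directions, every limit point of $\{x^k\}$ is a stationary point of $\Psi_F$.*

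**Proof.** If $\Psi_F(x^{k+1})\le\sigma\Psi_F(x^k)$ infinitely often, then $r_k\to0$ and all limit points are solutions. Otherwise, all late steps are line search steps. Suppose that a subsequence converges to $x^*$ with $\nabla\Psi_F(x^*)\ne0$. By (9), $\|v^k\|\le\|\nabla\Psi_F(x^k)\|/\rho$. Hence, on a further subsequence, $v^k\to v^*$, and $\nabla\Psi_F(x^*)^Tv^*<0$ by (9).

Since $\{\Psi_F(x^k)\}$ converges, (10) forces $t_k\to0$ on this subsequence. Thus the stepsize $2t_k$ eventually violates (10). The mean value theorem then gives $\nabla\Psi_F(x^*)^Tv^*\ge\beta\nabla\Psi_F(x^*)^Tv^*$, a contradiction. $\square$

For the rate of convergence we need two assumptions. They refer to a point $x^*$, and we put $z^k:=x^k-x^*$ and $e_k:=\|z^k\|$.

**Assumption $1_p$.** The point $x^*$ is a solution and a limit point of $\{x^k\}$. Either the basic version is used and $x^*$ satisfies $(G_p)$ or $(I_p)$, or the grid option is used and $x^*$ satisfies $(E_p)$.

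**Assumption $2_m$.** Whenever $K$ is an infinite set of trials of order $m$ on which $x^k\to x^*$ and $e_k=O(\Delta_k)$, there are a matrix $T$ with $T^2=T$ and a constant $C$ such that, for all large $k\in K$,

(a) $\|z^k+d^k-Tz^k\|\le Ce_k^2$;

(b) $r(x^k+d^k)\le\max\{\sqrt\sigma\,r_k,\ Ce_k^{m+1}\}$.

With $T=0$, part (a) is the condition imposed in [5] for quadratic convergence. For $T\ne0$, the direction may leave a component of the error uncorrected.

**Theorem 3.2** *Let Assumption $1_p$ hold, and let Assumption $2_m$ hold for every $m$ occurring in $\{m_\ell\}$. Suppose that some integer $m^*>p-1$ occurs infinitely often in $\{m_\ell\}$. Then there are only finitely many phases, all late iterations are accepted trials, and $\{x^k\}$ converges Q-quadratically to $x^*$.*

We prepare the proof with two lemmas. Let $\kappa:=2/(1-\sigma)$, and let $L_k$ be the sum of $\|d^j\|$ over all accepted trials $j\ge k$.

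**Lemma 3.3**

(a) *If iteration $k$ belongs to phase $\ell$, the accepted steps of this phase with index at least $k$ have total length at most $\kappa(m_\ell+1)\Delta_k$.*

(b) *The accepted steps of the phases $\ell,\ell+1,\dots$ have total length at most $2\kappa R_\ell$. In particular, $L_k\to0$.*

**Proof.** Within phase $\ell$, the numbers $\Delta_j$ decrease. Each accepted step multiplies $\Delta_j$ by at most

$$\sigma^{1/(2m_\ell+2)}\le1-\frac{1-\sigma}{2m_\ell+2}.$$

Together with (8), this proves (a). Applying (a) to the first trial of the phase, we see from Step 2 that the phase contributes at most $\kappa R_\ell$. Since $R_{\ell+1}\le R_\ell/2$, part (b) follows. $\square$

Under $(G_p)$, the next lemma adapts the finite length argument of Absil, Mahony and Andrews [1].

**Lemma 3.4** *Under Assumption $1_p$, the sequence $\{x^k\}$ converges to $x^*$, and*

$$e_k\le Cr_k^{1/p}+L_k\qquad\text{for all large }k. \tag{11}$$

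**Proof.** Since $\{r_k\}$ decreases and the solution $x^*$ is a limit point, $r_k\to0$. Let $U$ be an open ball of radius $\delta$ around $x^*$ on which the growth condition holds.

Suppose first that $(I_p)$ holds. If $x^k\in U$ and $k$ is large, then $e_k\le Cr_k^{1/p}<\delta/2$. The next step has length at most $L_k$ if it is an accepted trial, and at most $\|\nabla\Psi_F(x^k)\|/\rho\le Cr_k$ otherwise. Hence $x^{k+1}\in U$. All late iterates therefore lie in $U$, and both assertions follow.

In the other two cases we show that every late safeguard step from a point $x^k\in U$ satisfies

$$\|x^{k+1}-x^k\|\le C\big(r_k^{1/p}-r_{k+1}^{1/p}\big). \tag{12}$$

Under $(G_p)$, we obtain from (9) and (10) that

$$r_k(r_k-r_{k+1})\ge\Psi_F(x^k)-\Psi_F(x^{k+1})\ge\beta\rho\|\nabla\Psi_F(x^k)\|\,\|x^{k+1}-x^k\|\ge c\,r_k^{2-1/p}\|x^{k+1}-x^k\|.$$

By concavity, $r_k^{1/p-1}(r_k-r_{k+1})\le p\,(r_k^{1/p}-r_{k+1}^{1/p})$. This gives (12), and here $k$ need not be large.

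Under $(E_p)$ with the grid option, choose $\bar x\in S$ with $\|\bar x-x^k\|\le Cr_k^{1/p}$, and choose $w\in r_k^2\mathbb Z^n$ within distance $\sqrt n\,r_k^2$ of $\bar x-x^k$. For large $k$ we have $\|w\|\le Cr_k^{1/p}\le1$ and $r(x^k+w)\le Cr_k^2\le\sqrt\sigma\,r_k$. Thus the grid search succeeds with a step of length at most $Cr_k^{1/p}$. Since $r_{k+1}\le\sqrt\sigma\,r_k$, (12) follows.

Now choose a large $k_0$ with $e_{k_0}+Cr_{k_0}^{1/p}+L_{k_0}<\delta$, where $C$ is the constant in (12). Summing (12) and the lengths of the accepted steps, we see by induction that all later iterates stay in $U$, and that

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le Cr_k^{1/p}+L_k\qquad(k\ge k_0).$$

Hence the sequence converges. Its limit is $x^*$, and (11) holds. $\square$

**Proof of Theorem 3.2.** By Lemma 3.4, $x^k\to x^*$. Suppose that there are infinitely many phases. Then the set $K$ of rejected trials of order $m^*$ is infinite. If $k\in K$ ends phase $\ell$, all accepted steps counted in $L_k$ belong to later phases. By Lemma 3.3 (b),

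$$L_k\le2\kappa R_{\ell+1}=\frac{2\kappa\Delta_k}{\ell+1}=o(\Delta_k)\qquad(k\in K).$$

Also $r_k^{1/p}=o(\Delta_k)$ on $K$, because $p<m^*+1$. Hence (11) gives $e_k=o(\Delta_k)$ on $K$, and Assumption $2_{m^*}$ applies. Part (a) yields $\|d^k\|=O(e_k)=o(\Delta_k)$, so (8) holds for large $k\in K$. Since $e_k^{m^*+1}=o(r_k)$, part (b) shows that (7) holds as well. These trials are therefore accepted, a contradiction.

So there is a last phase, of some order $m$. Since $r_k\to0$, all its late iterations are trials, and none is rejected. By Lemma 3.3 (a), $e_k\le L_k=O(\Delta_k)$, and $\Delta_k$ decreases at least geometrically. In particular, $\sum_ke_k<\infty$. Applying Assumption $2_m$ to the set of all large $k$, we get

$$z^{k+1}=Tz^k+\xi^k,\qquad\|\xi^k\|\le Ce_k^2,\qquad T^2=T.$$

Thus $(I-T)z^{k+1}=(I-T)\xi^k$ and $Tz^{j+1}-Tz^j=T\xi^j$. Summing the latter identity over $j>k$ and using $z^j\to0$, we find

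$$z^{k+1}=(I-T)\xi^k-\sum_{j>k}T\xi^j.$$

Therefore $e_{k+1}\le CW_k$, where $W_k:=\sum_{j\ge k}e_j^2$. As $\{W_k\}$ decreases, $e_j\le CW_k$ for every $j>k$. Hence, for large $k$,

$$W_{k+1}\le CW_k\sum_{j>k}e_j\le\tfrac12W_k .$$

It follows that $e_k^2=W_k-W_{k+1}\ge W_k/2$, and so $e_{k+1}\le2Ce_k^2$. $\square$

## 4 Search Directions

We now construct directions that satisfy Assumption $2_m$ at every solution near which $F$ is an $LC^m$-function. At a trial $k$, put

$$\tau_k:=\sqrt{\Delta_k},\qquad A_k:=\{i\mid |x_i^k|\le\tau_k\},\qquad B_k:=\{i\mid|F_i(x^k)|\le\tau_k\},$$

and $g_k(x):=(x_{A_k},F_{B_k}(x))$. This is the identification technique of [8]; its use at the limit of a sequence approaching nonisolated solutions goes back to [23, 3]. Since $F$ is locally Lipschitz, for $x^*\in S$ and along any sequence of trials we have

$$\tau_k\to0\ \text{ and }\ e_k=o(\tau_k)\quad\Longrightarrow\quad g_k=g\ \text{ for large }k. \tag{13}$$

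From $g_k$ we derive below a Gauss–Newton direction $d_G^k$ and an elimination direction $d_E^k$. For the rest of the paper, the algorithm uses

$$d^k:=\begin{cases}d_G^k&\text{if $d_G^k$ is defined and satisfies (7)},\\ d_E^k&\text{otherwise.}\end{cases} \tag{14}$$

### 4.1 The Gauss–Newton Direction

Let $J_k:=g_k'(x^k)$. If $J_k^TJ_k-\tau_k^2I$ is positive definite, we define

$$d_G^k:=-(J_k^TJ_k)^{-1}J_k^Tg_k(x^k).$$

This is essentially the direction of [4]. If $g_k=g$, then

$$z^k+d_G^k=(J_k^TJ_k)^{-1}J_k^T\big(g'(x^k)z^k-g(x^k)\big). \tag{15}$$

The rates in the next theorem are known for this type of direction. We include it to show that the algorithm retains the conclusions of [5] under the hypotheses used there.

**Theorem 4.1** *Let the basic version be used with any orders. Suppose that a limit point $x^*$ is a solution satisfying $(I_1)$, for instance a b-regular solution. Then eventually $x^{k+1}=x^k+d_G^k$, and $\{x^k\}$ converges Q-superlinearly to $x^*$. The rate is Q-quadratic if $F$ is an $LC^1$-function. If $F$ is affine, $x^*$ is reached after finitely many steps.*

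**Proof.** By Lemma 3.4, $x^k\to x^*$, and $e_k=O(r_k)$ by $(I_1)$. Since $r_k\to0$, there are infinitely many trials. Along them $\Delta_k\to0$, because either $R_\ell\to0$ or the order is eventually constant. Also $\Delta_k\ge\sqrt{r_k}$ for large $k$. Hence (13) applies.

By Proposition 2.2 (a), $d_G^k$ is defined at all late trials, and (15) gives $z^k+d_G^k=o(e_k)$. Therefore $r(x^k+d_G^k)=o(r_k)$ and $\|d_G^k\|=O(r_k)=o(\Delta_k)$. So $d_G^k$ is used and accepted at all late trials, and consequently all late iterations are trials. The right-hand side of (15) is $O(e_k^2)$ for an $LC^1$-function and vanishes for an affine function. $\square$

### 4.2 The Elimination Direction

At a trial of order $m$, let $P_k$ be the polynomial map of degree at most $m$ determined by

$$P_k(r_k\nu)=g_k(x^k+r_k\nu)\qquad\text{for all }\nu\in\mathbb N_0^n\text{ with }|\nu|\le m.$$

These $\binom{n+m}{m}$ nodes form the standard lattice of a simplex, so $P_k$ exists and is unique. We define

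$$d_E^k:=\operatorname{Elim}_m(P_k,\tau_k).$$

**Theorem 4.2** *If $F$ is an $LC^m$-function near $x^*\in S$, the direction (14) satisfies Assumption $2_m$. If $F$ is affine, then also $x^k+d^k\in S$ for all large $k$ in any set $K$ as in that assumption.*

**Proof.** Let $K$ be as in Assumption $2_m$, and consider only large $k\in K$. We have $\tau_k\to0$ and $e_k=O(\tau_k^2)$, so $g_k=g$ by (13).

Let $\hat P_k$ be the Taylor polynomial of degree $m$ of $u\mapsto g(x^k+u)$ at $0$. The polynomial $v\mapsto(P_k-\hat P_k)(r_kv)$ takes values $O(r_k^{m+1})$ at the fixed nodes $\nu$, so its coefficients are $O(r_k^{m+1})$. Thus the coefficients of degree $j$ of $P_k-\hat P_k$ are $O(r_k^{m+1-j})$. Let $Q$ be the Taylor polynomial of degree $m$ of $v\mapsto g(x^*+v)$ at $0$. Since $r_k=O(e_k)$, we obtain

$$P_k(u)=g(x^k+u)+O(e_k^{m+1})=Q(z^k+u)+O(e_k^{m+1}).$$

Theorem 2.3 now gives an idempotent matrix $T$ with

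$$z^k+d_E^k=Tz^k+O(e_k^2),\qquad g(x^k+d_E^k)=O(e_k^{m+1}). \tag{16}$$

By (1), $r(x^k+d_E^k)=O(e_k^{m+1})$. Since $d_G^k$ is used only if it satisfies (7), part (b) of the assumption follows.

For part (a), suppose first that $g'(x^*)$ has rank less than $n$. A unit vector $v$ in its kernel satisfies $\|J_kv\|=O(e_k)=o(\tau_k)$. Hence $d_G^k$ is not defined, $d^k=d_E^k$, and (a) follows from (16).

If $g'(x^*)$ has rank $n$, then $\|g(y)\|\ge c\|y-x^*\|$ near $x^*$. The second estimate in (16) gives $z^k+d_E^k=O(e_k^{m+1})$, and (15) gives $z^k+d_G^k=O(e_k^2)$. So (a) holds with the zero matrix, whichever direction is used.

If $F$ is affine, then $Q$ is linear and $P_k(u)=g(x^k+u)=Q(z^k+u)$. Theorem 2.3 and (15) show that $g(x^k+d^k)=0$. By (1), $x^k+d^k\in S$. $\square$

### 4.3 The Main Result

**Theorem 4.3** *Let $\{x^k\}$ be an infinite sequence generated by the Phased Line Search Algorithm with the direction (14). Then every limit point is a stationary point of $\Psi_F$. Suppose that a limit point $x^*$ solves NCP($F$) and that one of the following conditions holds:*

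(a) *the constant order $m$ is used, $F$ is an $LC^m$-function near $x^*$, and Assumption $1_p$ holds for some $p<m+1$;*

(b) *the variable order is used, $F$ is $C^\infty$ near $x^*$, and Assumption $1_p$ holds for some $p$;*

(c) *the basic version with variable order is used, and $F$ is real analytic near $x^*$.*

*Then the whole sequence converges Q-quadratically to $x^*$. Eventually the order has a fixed value $\bar m$, equal to $m$ in case (a), and $x^{k+1}=x^k+d^k$. Each such iteration needs one evaluation of $F'$, at most $\binom{n+\bar m}{\bar m}+1$ new evaluations of $F$, and a number of further operations that is polynomial in $n$ for fixed $\bar m$.*

**Proof.** The first statement is Theorem 3.1. Cases (a) and (b) follow from Theorems 3.2 and 4.2. Case (c) reduces to (b) by Proposition 2.2 (b). In an accepted trial, $F$ is evaluated at most at the interpolation nodes other than $x^k$ and at the two points $x^k+d_G^k$ and $x^k+d_E^k$. The remaining work consists of linear algebra and at most one call of $\operatorname{Elim}_{\bar m}$. $\square$

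For the basic version we record a global and a local consequence.

**Corollary 4.4** *Let the basic version with variable order be used.*

(a) *If $F$ is a real analytic $P_0$-function, then the algorithm stops at a solution, or $\|x^k\|\to\infty$, or $\{x^k\}$ converges Q-quadratically to a solution. The second case cannot occur if $\{x\mid\Psi_F(x)\le\Psi_F(x^0)\}$ is bounded.*

(b) *If $F$ is affine, no infinite run has a solution as a limit point. In particular, for a linear complementarity problem with a $P_0$-matrix, every bounded run terminates at a solution.*

**Proof.** Part (a) follows from Theorem 4.3 (c), Proposition 2.1 (b) and the monotonicity of $\{r_k\}$. Suppose that $F$ is affine and that an infinite run has a solution as a limit point. By the proof of Theorem 3.2, all late iterations are accepted trials of one order, and $e_k=O(\Delta_k)$. Theorem 4.2 then gives $x^{k+1}\in S$ for large $k$, so the algorithm stops, a contradiction. The last statement now follows from (a). $\square$

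**Corollary 4.5** *Let $x^*\in S$ satisfy $(G_p)$, and let $F$ be an $LC^m$-function near $x^*$ with $p<m+1$. If $x^0$ is close enough to $x^*$, the basic version with constant order $m$ stops at a solution or converges Q-quadratically to a solution.*

**Proof.** Let $U$ be an open ball around $x^*$ on which both hypotheses hold. If a second phase occurs, then $R_2\le\Delta_0/2$. Hence Lemma 3.3 gives $L_0\le\kappa(m+2)\Delta_0$, which tends to zero as $x^0\to x^*$. The last paragraph of the proof of Lemma 3.4, with $k_0=0$, shows that the path of the iterates has finite length and stays in a compact subset of $U$. Its last point or limit is stationary, and is therefore a solution by $(G_p)$. If the run is infinite, Theorem 4.3 (a) applies at this solution. $\square$

### 4.4 Comparison with Earlier Conditions

The following examples satisfy neither b-regularity, nor the rank condition of [4], nor a natural residual error bound of order $p<2$.

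**Example 4.1** Let $m\ge2$, $x^*=(1,\dots,1)$ and

$$F_i(x)=(x_i-1)^m+\omega_i(x),$$

where $\omega$ is any $LC^m$-function with $\omega(x)=O(\|x-x^*\|^{m+1})$. Then $F'(x^*)=0$, and $r(x)$ is of exact order $\|x-x^*\|^m$. Thus $(I_m)$ holds, and Theorem 4.3 (a) applies although $F$ need not have $m+1$ derivatives. By contrast, already for $\omega=0$, Newton's method for $\min\{x,F(x)\}=0$ reduces the error near $x^*$ only by the factor $1-1/m$.

**Example 4.2** Let

$$F(x)=\big((x_1x_2-1)^3,\ (x_1x_2-1)^3,\ x_3^3\big).$$

The solution set is $\{x\ge0\mid x_1x_2=1,\ x_3=0\}$. Every solution is nonisolated and degenerate, $F'$ and $F''$ vanish there, and $(E_p)$ fails for all $p<3$. Theorem 4.3 (c) applies at each of these solutions.

## 5 Sharpness of the Threshold

We now show that the inequality $p<m+1$ cannot be improved by any algorithm, even for monotone problems in one variable. By a *deterministic method* we mean a rule that produces evaluation points $y^0,y^1,\dots$, where $y^j$ depends only on the values of $F,F',\dots,F^{(m)}$ at $y^0,\dots,y^{j-1}$. A method that stops is regarded as repeating its output. The proof is an adversary argument of the kind used for the near optimality of bisection [20]. The additional task here is to keep the growth order equal to $m+1$.

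**Theorem 5.1** *Let $m\ge1$. For every deterministic method there is a strictly increasing $LC^m$-function $F:\mathbb R\to\mathbb R$ such that NCP($F$) has a unique solution $x^*$, this solution satisfies $(G_{m+1})$, $(I_{m+1})$ and $(E_{m+1})$, and*

$$|y^j-x^*|\ge16^{-(j+1)}\qquad\text{for all }j.$$

*In particular, a method that evaluates $F$ at its iterates and eventually uses a bounded number of evaluations per iteration does not converge R-superlinearly on this problem.*

**Proof.** Fix a $C^\infty$-function $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $[-\frac12,\frac12]$, $\zeta=0$ outside $[-1,1]$, and $|\zeta'|\le3$. For signs $s_j\in\{-1,1\}$ to be chosen later, put

$$\delta_j:=16^{-j},\qquad b_0:=2,\qquad b_{j+1}:=b_j+s_j\delta_j/8,\qquad U_j:=[b_j-\delta_j,\,b_j+\delta_j].$$

Every point of $U_{j+1}$ is within $3\delta_j/16$ of $b_j$. Thus the intervals are nested and shrink to a point $x^*\in[1,3]$. Define

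$$\psi(x):=x-2-\sum_{j\ge0}\frac{s_j\delta_j}{8}\,\zeta\Big(\frac{x-b_j}{\delta_j}\Big),\qquad F:=\psi\,|\psi|^m .$$

The function $\psi$ is continuous, and it is $C^\infty$ away from $x^*$. All cutoff factors equal one at $x^*$, so $\psi(x^*)=0$.

The $j$th summand is locally constant outside the set $\{\delta_j/2\le|x-b_j|\le\delta_j\}$. These sets are pairwise disjoint, and $|x-x^*|\le2\delta_j$ on the $j$th one. Hence, for $x\ne x^*$,

$$\tfrac58\le\psi'(x)\le\tfrac{11}8,\qquad|\psi^{(i)}(x)|\le C_i|x-x^*|^{1-i}\quad(i\ge0).$$

By the Leibniz rule, $|F^{(i)}(x)|\le C|x-x^*|^{m+1-i}$ for $0\le i\le m+1$ and $x\neq x^*$. The derivatives up to order $m$ therefore tend to zero at $x^*$, and the next one is bounded. So $F$ is an $LC^m$-function. It is strictly increasing with zero $x^*>0$, so $x^*$ is the only solution.

Near $x^*$, the functions $|F|$ and $r$ are of exact order $|x-x^*|^{m+1}$, which gives $(I_{m+1})$ and $(E_{m+1})$. Moreover, $F'$ is of exact order $|x-x^*|^m$, and

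$$\frac{d}{dx}\varphi_F(x,F(x))=O(F(x)^2)-(1+o(1))F'(x).$$

Thus $|\Psi_F'(x)|\ge c|x-x^*|^{2m+1}\ge c\,r(x)^{2-1/(m+1)}$, which is $(G_{m+1})$.

It remains to choose the signs. Given $y^j$, take $s_j=1$ if $y^j\le b_j$, and $s_j=-1$ otherwise. Then $|y^j-b_{j+1}|\ge2\delta_{j+1}$, so $y^j$ has distance at least $\delta_{j+1}$ from $U_{j+1}$. All summands with index greater than $j$ vanish near $y^j$, whatever the later signs are. The information at $y^j$, and hence $y^{j+1}$, is therefore determined by $s_0,\dots,s_j$. So the recursive choice is consistent. Since $x^*\in U_{j+1}$, the asserted bound follows.

With eventually at most $N$ evaluations per iteration, the $k$th iterate has error at least $c\,16^{-Nk}$. This excludes R-superlinear convergence. $\square$

The same construction with $F:=\operatorname{sgn}(\psi)\exp(-1/|\psi|)$ gives a strictly increasing $C^\infty$-function with the same lower bound. Hence the growth assumption in Theorem 4.3 (b) cannot be omitted.

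## 6 Final Remarks

For $LC^m$-functions satisfying our growth conditions, quadratic convergence with eventually bounded work per iteration can be guaranteed exactly in the range $p<m+1$. For analytic functions, the variable-order algorithm achieves it whenever a limit point is a solution.

These results are asymptotic. We have no bound on the number of iterations before the last phase, and the safeguard steps may be slow. The quadratic convergence constant depends on the limit point. With variable order, the final order may also depend on the run.

We have not tested the method numerically. Interpolation with spacing $r_k$ is sensitive to rounding errors. If higher derivatives are available, $P_k$ may be replaced by the Taylor polynomial of $g_k$ at $x^k$, and the proofs remain valid.

Finally, at a nonisolated solution where only $(E_p)$ is known, our proof needs the grid option, whose cost is exponential in $n$. We leave open whether a cheaper safeguard can provide the estimate (11) in that case.

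## References

[1] P.-A. Absil, R. Mahony and B. Andrews: *Convergence of the iterates of descent methods for analytic cost functions.* SIAM Journal on Optimization 16, 2005, pp. 531–547.

[2] J. Bolte, A. Daniilidis and A. Lewis: *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.* SIAM Journal on Optimization 17, 2007, pp. 1205–1223.

[3] H. Dan, N. Yamashita and M. Fukushima: *A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions.* Mathematics of Operations Research 27, 2002, pp. 743–754.

[4] A.N. Daryina, A.F. Izmailov and M.V. Solodov: *A class of active-set Newton methods for mixed complementarity problems.* SIAM Journal on Optimization 15, 2004/05, pp. 409–429.

[5] T. De Luca, F. Facchinei and C. Kanzow: *A theoretical and numerical comparison of some semismooth algorithms for complementarity problems.* Computational Optimization and Applications 16, 2000, pp. 173–205. Theorem numbers refer to the preprint of December 30, 1997.

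[6] N. Doikov and Yu. Nesterov: *Local convergence of tensor methods.* Mathematical Programming 193, 2022, pp. 315–336.

[7] F. Facchinei, A. Fischer and M. Herrich: *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions.* Mathematical Programming 146, 2014, pp. 1–36.

[8] F. Facchinei, A. Fischer and C. Kanzow: *On the accurate identification of active constraints.* SIAM Journal on Optimization 9, 1998, pp. 14–32.

[9] F. Facchinei and J. Soares: *A new merit function for nonlinear complementarity problems and a related algorithm.* SIAM Journal on Optimization 7, 1997, pp. 225–247.

[10] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[11] A. Fischer, M. Herrich, A.F. Izmailov and M.V. Solodov: *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions.* Computational Optimization and Applications 63, 2016, pp. 425–459.

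[12] A. Fischer, A.F. Izmailov and M. Jelitte: *Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives.* Preprint, Optimization Online, 2023.

[13] M. Giusti and J.-C. Yakoubsohn: *Numerical approximation of multiple isolated roots of analytic systems.* arXiv:1707.06301.

[14] J.D. Hauenstein and C.W. Wampler: *Isosingular sets and deflation.* Foundations of Computational Mathematics 13, 2013, pp. 371–403.

[15] G. Lecerf: *Quadratic Newton iteration for systems with multiplicity.* Foundations of Computational Mathematics 2, 2002, pp. 247–293.

[16] C.-p. Lee and S.J. Wright: *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions.* arXiv:2602.10470, 2026.

[17] A. Leykin, J. Verschelde and A. Zhao: *Newton's method with deflation for isolated singularities of polynomial systems.* Theoretical Computer Science 359, 2006, pp. 111–122.

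[18] C. Oberlin and S.J. Wright: *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems.* Mathematical Programming 117, 2009, pp. 355–386.

[19] Y. Qian and S. Pan: *A superlinear convergence framework for Kurdyka–Łojasiewicz optimization.* arXiv:2210.12449.

[20] K. Sikorski and G.M. Trojan: *Asymptotic near optimality of the bisection method.* Numerische Mathematik 57, 1990, pp. 421–433.

[21] P. Tseng: *Growth behavior of a class of merit functions for the nonlinear complementarity problem.* Journal of Optimization Theory and Applications 89, 1996.

[22] K. Welzel, Y. Liu, R.A. Hauser and C. Cartis: *Local convergence of adaptively regularized tensor methods.* arXiv:2510.25643, 2025.

[23] N. Yamashita, H. Dan and M. Fukushima: *On the identification of degenerate indices in the nonlinear complementarity problem with the proximal point algorithm.* Mathematical Programming 99, 2004, pp. 377–397.
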